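# Online Multitask Relative Similarity Learning with Unknown Task Relationships: Efficient Active Retrieval at Fixed Rank, and Hardness of Triplet Streams under Subexponential LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multi-task relative similarity learning shares triplet labels among tasks through a relationship matrix that is fixed in advance. We ask whether an efficient learner can discover the relationship from adversarial data, and we show that the answer depends on the protocol. Suppose that all tasks use one unknown $r$-dimensional linear representation of $\mathbb R^d$.

In a retrieval protocol, the learner queries noise-free triplet labels on $N$ candidates and receives one counterexample whenever it errs. We give an algorithm that uses $\tilde O(r\log(1/\epsilon)\log N)$ expected labels per round and returns an $\epsilon$-best candidate in all but $O(\binom dr r\log(d/\epsilon))$ rounds, however many tasks and rounds there are. It runs in polynomial time for every fixed $r$.

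In the original protocol, single triplets of different tasks are interleaved. Assuming subexponential hardness of learning parity with noise (LPN), every polynomial-time learner can be forced to make $2^{(\log d)^{1-\xi}}$ mistakes per task, for any $\xi>0$. This holds with only two distinct similarity matrices and an inverse-polynomial margin. Under the same assumption, the retrieval guarantee cannot be made polynomial in both $d$ and $r$.

## 1 Introduction

Relative similarity learning fits a similarity function to judgments of the form "$\mathbf x$ resembles $\mathbf x^1$ more than $\mathbf x^2$". When a retrieval system serves many users, each user is a separate task and supplies few judgments. Hao et al. [2017] therefore learn $K$ bilinear similarities together, online, and add an active variant to save labels.

Their guarantees have two limitations. First, the tasks are coupled by a prescribed matrix that pulls them all toward their mean. If they form two unrelated groups, the mistake bound is of the same order as for $K$ separate learners. Second, the number of queried labels is not bounded. The authors leave an adaptive relationship to future work.

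The underlying question is basic to multi-task learning: *can an efficient learner that does not know how the tasks are related pay as little per task as one that does?* For a shared low-dimensional representation, the statistical answer is yes [Aliakbarpour et al., 2024]. The efficient algorithms that we know of need well-behaved distributions or action sets. We give three results for arbitrary data.

- **With active triplet queries, the answer is yes at every fixed rank.** Our algorithm, OMTSR (Online Multi-Task Subspace Retrieval), handles a round of $N$ candidates with $\tilde O(r\log(1/\epsilon)\log N)$ expected noise-free queries. This is the order that Kane et al. [2017] obtain when the representation is *known*. Given one counterexample per error, the total number of errors does not depend on the number of tasks, rounds or candidates (Theorems 1 and 2).
- **In the protocol of Hao et al., the answer is no under subexponential LPN.** Let each task use one of two unknown rank-one similarities. Discovering which one costs a polynomial-time learner $2^{(\log d)^{1-\xi}}$ mistakes per task. With enough tasks, an unrestricted learner pays $O(1)$ per task (Theorem 3).
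- **The rank restriction cannot be dropped, under the same assumption.** At rank $(\log d)^\xi$, no polynomial-time retrieval algorithm has both polylogarithmically many queries per round and polynomially many mistakes (Theorem 4).

Section 2 discusses earlier work. Section 3 presents and analyzes the algorithms. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Related Work

### 2.1 Online Multi-task Learning

Cavallanti et al. [2010] analyze Perceptron algorithms for a known relationship matrix. Saha et al. [2011] update this matrix online without a mistake bound, and Laforgue et al. [2022] prove regret bounds that adapt to the task structure. Theorem 3 limits every efficient method of this kind.

For halfspaces in a shared subspace, Balcan et al. [2015] give an efficient lifelong learner under isotropic log-concave distributions. Aliakbarpour et al. [2024] determine distribution-free sample complexities, using learners that optimize over all representations. Bairaktari et al. [2023] give an efficient distribution-free learner for large-margin tasks that share a few *coordinates*. Among recent results, Duong et al. [2026] treat linear bandits with ellipsoidal action sets. Cai et al. [2026] obtain sharp rates for subspace estimation, and name task-dependent covariances and non-Gaussian designs as remaining challenges for classification. Our algorithm needs no distributional or task-diversity condition, but it does need comparisons.

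### 2.2 Similarity Learning and Comparison Queries

Online learning of bilinear similarities from triplets goes back to Chechik et al. [2010]. Zhang et al. [2015] learn several similarities over a common embedding. Alon et al. [2026] learn one ranking from counterexamples in a known representation.

The work closest to our algorithm is [Kane et al., 2017]. It labels $N$ points of margin $\epsilon$ in $\mathbb R^d$ with $\tilde O(d\log(1/\epsilon)\log N)$ label and comparison queries, and shows that a dependence on the dimension is unavoidable for a single task. We borrow its sample, sort and infer loop, its use of consecutive differences, and its symmetrization argument. Linearization [Arora and Ge, 2011] and determinant potentials are also standard. The new ingredient is an inference test that succeeds often under *every* belief about the subspace, and whose every error yields a linear constraint on that belief.

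Our lower bounds use an idea from Daniely's [2016] hardness proof for agnostic halfspace learning: parity agrees with a low-degree polynomial on nearly balanced inputs. Our instances must be noise-free, so we absorb the exceptional inputs into the hidden identities of the tasks.

## 3 Online Multi-Task Subspace Retrieval (OMTSR)

### 3.1 Problem Setting

Instances lie in the unit ball of $\mathbb R^d$. Task $k$ has similarity $S^k(\mathbf x,\mathbf x')=\mathbf x^\top\mathbf M^k\mathbf x'$, where $\mathbf M^k$ has spectral norm at most 1 and need not be symmetric. The label of a triplet $(\mathbf x,\mathbf x^1,\mathbf x^2)$ is the sign of $S^k(\mathbf x,\mathbf x^1)-S^k(\mathbf x,\mathbf x^2)$. Its *margin* is the absolute value of this difference.

The tasks *share a representation of rank $r$* if the row spaces of all $\mathbf M^k$ lie in one $r$-dimensional subspace $V$. The learner knows $r$ but not $V$.

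**Stream protocol** [Hao et al., 2017]. The learner receives a task index and a triplet, predicts the label, and then sees it.

**Retrieval protocol.** Fix a list length $\kappa$ and a tolerance $\epsilon\in(0,1/2]$. Each round proceeds as follows.

1. An adaptive adversary chooses a task $k$, an anchor $\mathbf x$ and a set $C$ of $N>\kappa$ candidates. It also fixes a hidden strict order $\succ$ on $C$ that is consistent with the scores $s(\mathbf c)=S^k(\mathbf x,\mathbf c)$.
2. The learner queries triplets $(\mathbf x,\mathbf c,\mathbf c')$ with $\mathbf c,\mathbf c'\in C$, which are answered according to $\succ$. It then outputs $\kappa$ candidates, sorted by $\succ$.
3. The round is a *mistake* if an omitted candidate scores more than $\epsilon$ above the last listed one. The learner is then shown one such candidate.

If all score gaps exceed $\epsilon$, a round without a mistake returns the exact top-$\kappa$ list.

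Our analysis uses only the following property of each round:

$$\exists\,\mathbf w\in V,\ \|\mathbf w\|\le1:\qquad |s(\mathbf c)-\mathbf w^\top\mathbf c|\le\delta\quad\text{for all }\mathbf c\in C. \tag{1}$$

A shared representation gives (1) with $\delta=0$ and $\mathbf w=(\mathbf M^k)^\top\mathbf x$. A positive $\delta$ allows approximate sharing.

### 3.2 Proposed Method

Let $D=\binom dr$. For a $d\times d$ matrix $\mathbf Q$, let $\Lambda(\mathbf Q)$ be the $D\times D$ matrix of its $r\times r$ minors. This is the restriction of $\mathbf Q^{\otimes r}$ to antisymmetric tensors, so

$$\Lambda(t\mathbf I)=t^r\mathbf I,\qquad 0\preceq\mathbf Q\preceq\mathbf Q'\ \Longrightarrow\ 0\preceq\Lambda(\mathbf Q)\preceq\Lambda(\mathbf Q'). \tag{2}$$

Let the columns of $\mathbf U\in\mathbb R^{d\times r}$ be an orthonormal basis of $V$, and let $\boldsymbol\omega\in\mathbb R^D$ list the $r\times r$ minors of $\mathbf U$. The Cauchy–Binet formula gives

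$$\|\boldsymbol\omega\|=1,\qquad \boldsymbol\omega^\top\Lambda(\mathbf Q)\boldsymbol\omega=\det(\mathbf U^\top\mathbf Q\mathbf U). \tag{3}$$

The learner keeps a positive definite $D\times D$ matrix $\mathbf P$. In place of the unknown determinant in (3), it uses

$$F(\mathbf Q)=\operatorname{tr}\big(\mathbf P^{-1}\Lambda(\mathbf Q)\big).$$

Put $\lambda=\epsilon^2/4$. For a sorted chain $\mathbf c_0\succ\mathbf c_1\succ\cdots$, define

$$\mathbf Q_j=\lambda\mathbf I+\sum_{i=1}^j(\mathbf c_{i-1}-\mathbf c_i)(\mathbf c_{i-1}-\mathbf c_i)^\top .$$

A candidate $\mathbf c$ *passes test $j$* if

$$F\big(\mathbf Q_j+(\mathbf c-\mathbf c_j)(\mathbf c-\mathbf c_j)^\top\big)\le\tfrac32F(\mathbf Q_j). \tag{4}$$

The learner then presumes that $\mathbf c$ is too close to $\mathbf c_j$ to overtake $\mathbf c_0$, and discards it without a query.

If this $\mathbf c$ comes back as a counterexample, let

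$$\mathbf X=\Lambda(\mathbf Q_j),\qquad \mathbf Y=\Lambda\big(\mathbf Q_j+(\mathbf c-\mathbf c_j)(\mathbf c-\mathbf c_j)^\top\big).$$

With $\tau$ the integer power of two that satisfies $1/8<\tau F(\mathbf Q_j)\le1/4$, the update is

$$\mathbf P\leftarrow\mathbf P+\tau(2\mathbf X-\mathbf Y). \tag{5}$$

The sample size $m$ is the least positive integer with

$$m\ge2\kappa+10r\ln\rho,\qquad\text{where }\rho=1+16(m+1)/\epsilon^2.$$

Thus $m=O(\kappa+r\log(r/\epsilon))$.

> **Algorithm 1** OMTSR
>
> **Input:** $r,\kappa,\epsilon$. **Initialize:** $\mathbf P=\mathbf I_D$.
>
> In each round:
> 1. Let $L$ be any $\kappa$ candidates, and let $R=C\setminus L$.
> 2. While $R\neq\emptyset$, run one *phase*:
>    - Remove from $R$ a uniformly random subset $Z$ of size $\min(m,|R|)$.
>    - Sort $L\cup Z$ by queries. Let $L$ be the first $\kappa$ entries, and let $\mathbf c_0\succ\dots\succ\mathbf c_{|Z|}$ be the entries from position $\kappa$ onward.
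>    - Discard from $R$ every candidate that passes some test $j\in\{0,\dots,|Z|\}$, and record that test.
> 3. Output $L$. If a counterexample is returned, apply (5) to its recorded test.

### 3.3 A Labeling Extension

The same method labels a batch of triplets. In the *labeling protocol*, a round also specifies a reference instance $\mathbf c_0$. We assume that (1) holds on $C\cup\{\mathbf c_0\}$ and that $|s(\mathbf c)-s(\mathbf c_0)|\ge\epsilon$ for all $\mathbf c\in C$. The learner may compare any two of these instances and must label all $N$ triplets $(\mathbf x,\mathbf c,\mathbf c_0)$. The round is a mistake if any label is wrong, and one wrong label is then reported.

OMTSR-Label uses the value of $m$ for $\kappa=1$ and starts from $R=C$. Each phase samples $Z$ as before and sorts $Z\cup\{\mathbf c_0\}$. This labels $Z$ and produces two chains that start at $\mathbf c_0$, one descending and one ascending.

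A candidate in $R$ that passes a test on the descending chain is labeled $-1$. Otherwise, it is labeled $+1$ if it passes a test on the ascending chain. Labeled candidates leave $R$. A reported error triggers update (5) for the test responsible.

### 3.4 Theoretical Analysis

**Theorem 1.** *Suppose that (1) holds in every round, with a common $r$-dimensional $V$ and $\delta\le\epsilon/(8\sqrt m)$. Against any adaptive adversary, OMTSR has the following guarantees.*

1. *In each round, conditionally on the past, it makes $O(m\log m\log N)$ queries in expectation.*
2. *Over any number of tasks and rounds, it makes at most $B=O\big(\binom dr\, r\log(dm/\epsilon)\big)$ mistakes, with certainty.*
3. *Each round takes $\mathrm{poly}(N,m,d^r)$ arithmetic operations.*

**Remark:** The query bound does not involve $d$. A learner that treats rounds separately needs $\Omega(d)$ queries per round even for $r=1$: take the candidates $\mathbf e_1,\dots,\mathbf e_d$ and a random $\mathbf w=\mathbf e_i$.

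**Theorem 2.** *Under the same assumptions, OMTSR-Label has the same three guarantees in the labeling protocol.*

*If no errors are reported, then for any $\zeta\in(0,1)$ it can be modified so that, with probability $0.99$, each of $T$ batches has at most a fraction $\zeta$ of wrong labels. The expected total number of queries is*

$$(T+B)\cdot O\big(m\log m\log N+\zeta^{-1}\log(T+B)\big).$$

**Remark:** With $\mathbf c_0=\mathbf 0$, this is lifelong learning of margin-$\epsilon$ halfspaces in an unknown subspace, on arbitrary point sets, with the label and comparison queries of Kane et al. [2017].

The proofs rest on three lemmas. Every chain below has at most $m+1$ links, each of norm at most 2, so

$$\lambda\mathbf I\preceq\mathbf Q_j\preceq\rho\lambda\mathbf I. \tag{6}$$

The first lemma turns ordinal information into an inequality that is linear in $\boldsymbol\omega\boldsymbol\omega^\top$ and does not mention the task.

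**Lemma 1.** *Let $\mathbf c_0\succ\dots\succ\mathbf c_j$ with $j\le m$, and let $s(\mathbf c)\ge s(\mathbf c_0)+\epsilon$. Then $\boldsymbol\omega^\top(2\mathbf X-\mathbf Y)\boldsymbol\omega\le0$.*

*Proof.* Take $\mathbf w$ from (1). Put $\Delta=s(\mathbf c_0)-s(\mathbf c_j)$ and $\mathbf g=\mathbf c-\mathbf c_j$. The $j$ consecutive score gaps are nonnegative and sum to $\Delta$, so their Euclidean norm is at most $\Delta$. Each differs from $\mathbf w^\top(\mathbf c_{i-1}-\mathbf c_i)$ by at most $2\delta$. Since $2\delta(1+\sqrt m)\le\epsilon/2$,

$$\sqrt{\mathbf w^\top\mathbf Q_j\mathbf w}\ \le\ \frac\epsilon2+\Delta+2\delta\sqrt m\ \le\ \Delta+\epsilon-2\delta\ \le\ \mathbf w^\top\mathbf g .$$

In particular $\mathbf w\ne\mathbf 0$. Let $\hat{\mathbf Q}=\mathbf U^\top\mathbf Q_j\mathbf U$ and $\hat{\mathbf g}=\mathbf U^\top\mathbf g$. As $\mathbf w\in V$, the Cauchy–Schwarz inequality gives

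$$(\mathbf w^\top\mathbf g)^2\le(\mathbf w^\top\mathbf Q_j\mathbf w)\,(\hat{\mathbf g}^\top\hat{\mathbf Q}^{-1}\hat{\mathbf g}).$$

Hence $\hat{\mathbf g}^\top\hat{\mathbf Q}^{-1}\hat{\mathbf g}\ge1$, and

$$\det(\hat{\mathbf Q}+\hat{\mathbf g}\hat{\mathbf g}^\top)=(1+\hat{\mathbf g}^\top\hat{\mathbf Q}^{-1}\hat{\mathbf g})\det\hat{\mathbf Q}\ge2\det\hat{\mathbf Q}.$$

By (3), this is the claim. ∎

The second lemma holds even if $\mathbf P^{-1}$ corresponds to no subspace at all.

**Lemma 2.** *For every positive definite $\mathbf P$, a phase that starts with $R$ leaves at most $|R|/2$ candidates in expectation.*

*Proof.* This is trivial if $|R|\le m$. Otherwise, let $\mathbf c$ be uniform in $R\setminus Z$. It suffices to show that $\mathbf c$ is discarded with probability at least $1/2$.

Condition on $Z'=Z\cup\{\mathbf c\}$. Then $\mathbf c$ is uniform among the $m+1$ elements of $Z'$. Sort $L\cup Z'$, let $\mathbf c'_0\succ\dots\succ\mathbf c'_{m+1}$ be the entries from position $\kappa$ onward, and let $\mathbf Q'_j$ be the matrices of this chain.

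By (2) and (6), the sequence $F(\mathbf Q'_j)$ is positive and nondecreasing, and it grows by a total factor of at most $\rho^r$. So the number of indices $j$ with $F(\mathbf Q'_{j+1})>\frac32F(\mathbf Q'_j)$ is at most $r\ln\rho/\ln(3/2)\le2.5\,r\ln\rho$.

Suppose that $\mathbf c=\mathbf c'_{j+1}$ for any other index $j\ge 0$. Removing $\mathbf c$ does not change the entries above it. The algorithm's chain therefore begins with $\mathbf c'_0,\dots,\mathbf c'_j$, and test $j$ reads $F(\mathbf Q'_{j+1})\le\frac32F(\mathbf Q'_j)$, which holds.

Counting also the first $\kappa$ positions, at most $\kappa+2.5\,r\ln\rho\le m/2$ choices of $\mathbf c$ survive. ∎

**Lemma 3.** *Suppose that every update (5) uses a passed test for which $\boldsymbol\omega^\top(2\mathbf X-\mathbf Y)\boldsymbol\omega\le0$. Then $\mathbf P$ stays positive definite, and there are $O(Dr\log(d\rho))$ updates.*

*Proof.* Consider one update, and write $F=F(\mathbf Q_j)$ and $\theta=\tau F\in(1/8,1/4]$. Define

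$$\mathbf H_1=\frac{\mathbf P^{-1/2}\mathbf X\mathbf P^{-1/2}}F,\qquad \mathbf H_2=\frac{\mathbf P^{-1/2}(\mathbf Y-\mathbf X)\mathbf P^{-1/2}}F,\qquad \mathbf H=\mathbf H_1-\mathbf H_2 .$$

Both $\mathbf H_1$ and $\mathbf H_2$ are positive semidefinite by (2). Moreover $\operatorname{tr}\mathbf H_1=1$, and $\operatorname{tr}\mathbf H_2\le1/2$ by (4). Therefore

$$\mathbf H\succeq-\tfrac12\mathbf I,\qquad\operatorname{tr}\mathbf H\ge\tfrac12,\qquad\operatorname{tr}\mathbf H^2\le\operatorname{tr}\mathbf H_1^2+\operatorname{tr}\mathbf H_2^2\le\tfrac54 .$$

The new matrix is $\mathbf P^{1/2}(\mathbf I+\theta\mathbf H)\mathbf P^{1/2}$, which is positive definite. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, the update increases $\ln\det\mathbf P$ by at least

$$\theta/2-5\theta^2/4\ge1/24.$$

Next we bound $\mathbf P$ from above. The value $\boldsymbol\omega^\top\mathbf P\boldsymbol\omega$ starts at 1 and never increases. So $\mathbf P$ always has an eigenvalue at most 1, and $\operatorname{tr}\mathbf P^{-1}\ge1$. By (2) and (6), $F\ge\lambda^r$, and

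$$\tau(2\mathbf X-\mathbf Y)\preceq\tau\mathbf X\preceq\frac{(\rho\lambda)^r}{4\lambda^r}\mathbf I\preceq\rho^r\mathbf I.$$

After $t$ updates, the two bounds give $t/24\le D\ln(1+t\rho^r)$. With $u=t/D$, this implies $u\le24\ln(1+u)+24\ln(D\rho^r)$. Hence $u=O(r\log(d\rho))$. ∎

*Proof of Theorem 1.* Within a round, the last entry of $L$ can only move up in the order. An omitted candidate that took part in a sort therefore lies below the final list and cannot be a counterexample.

A counterexample $\mathbf c$ must thus have been discarded by a test. The head $\mathbf c_0$ of that test's chain scores no more than the last listed candidate, so $s(\mathbf c)>s(\mathbf c_0)+\epsilon$. Lemmas 1 and 3 now give part 2, and show that $\mathbf P$ stays positive definite.

By Lemma 2, $R$ is nonempty after $i$ phases with probability at most $N2^{-i}$. The expected number of phases is thus at most $\log_2N+3$. Each phase sorts at most $2m$ candidates, which proves part 1.

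There are at most $N$ phases. Each evaluates $F$ at $O(Nm)$ matrices, and an evaluation needs $D^2$ minors. One inversion of $\mathbf P$ per round suffices. This proves part 3. ∎

For inputs given in binary, the bit lengths also stay polynomial. Indeed, each $\tau$ is a power of two, and its exponent is polynomially bounded because $(7/8)^B\mathbf I\preceq\mathbf P\preceq(1+B\rho^r)\mathbf I$.

*Proof of Theorem 2.* Apply the argument of Lemma 2 to both chains. At most $5r\ln\rho\le m/2$ choices of $\mathbf c$ remain unlabeled, so the query and time bounds are unchanged.

A wrong label $-1$ means that $s(\mathbf c)\ge s(\mathbf c_0)+\epsilon$, and Lemma 1 applies. For a wrong label $+1$, it applies to $-s$ and $-\mathbf w$. Lemma 3 gives the mistake bound.

Without reports, query $\lceil\zeta^{-1}\ln(100(T+B))\rceil$ independent random labels after each attempt. If one is wrong, update $\mathbf P$ and repeat the batch. There are at most $T+B$ attempts. An attempt with more than a fraction $\zeta$ of errors is accepted with probability at most $1/(100(T+B))$. A union bound completes the proof. ∎

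## 4 Computational Lower Bounds

### 4.1 Assumption and Statements

An LPN sample for a secret $\mathbf z\in\{0,1\}^n$ is $(\mathbf a,\ \mathbf a^\top\mathbf z+e\bmod2)$. Here $\mathbf a$ is uniform in $\{0,1\}^n$ and $e$ is an independent Bernoulli$(1/8)$ bit.

**Assumption (subexponential LPN).** For every $\beta<1$, every randomized algorithm with running time $2^{O(n^\beta)}$ has advantage $o(1)$ in distinguishing LPN samples with a uniform secret from uniform samples.

For comparison, the algorithm of Blum et al. [2003] takes time $2^{O(n/\log n)}$.

**Theorem 3.** *Assume subexponential LPN. Fix $\xi\in(0,1)$, an integer $a\ge1$ and a randomized polynomial-time learner for the stream protocol. For infinitely many $d$, there is a fixed stream over $K=d^a$ tasks with the following properties.*

1. *Every $\mathbf M^k$ equals one of two positive semidefinite rank-one matrices of unit norm.*
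2. *Every triplet is correctly labeled, with margin at least $\gamma=d^{-O(1)}$. The exponent is an absolute constant.*
3. *The learner makes at least $K\cdot2^{(\log d)^{1-\xi}}$ mistakes in expectation.*

**Remark:** If the two groups were known, one Perceptron per group would make $O(1/\gamma^2)$ mistakes in total. If they are unknown, Halving [Littlestone, 1988] over all groupings and a net of pairs of unit vectors makes $K+O(d\log d)$ mistakes. For large $a$, both are $O(1)$ per task, so the obstacle is purely computational.

These tasks share a representation of rank 2, and in the proof all triplets have the same anchor and reference. Given the same data task by task, OMTSR-Label labels all but $\tilde O(d^2)$ tasks perfectly, with $\mathrm{polylog}(d)$ expected queries each.

**Theorem 4.** *Assume subexponential LPN and fix $\xi\in(0,1)$. There is an infinite family of retrieval problems with*

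$$\kappa=1,\quad\delta=0,\quad r\le(\log d)^\xi,\quad\epsilon=d^{-O(1)},\quad 2^{(\log d)^{\Omega(1)}}\le N\le d$$

*for which the following holds. Let a randomized polynomial-time learner make at most $N/32$ expected queries per round, and let $T=d^a$ for a fixed integer $a\ge 1$. For all large $d$ in the family, some sequence of $T$ rounds causes at least $T/3$ mistakes in expectation.*

### 4.2 A Polynomial Decoder

A *block* $\Psi$ consists of $n$ pairs $(\mathbf a_j,b_j)\in\{0,1\}^n\times\{0,1\}$. To *encode* $y\in\{\pm1\}$, draw $n$ LPN samples and flip every $b_j$ if $y=-1$. Define

$$\mu_{\mathbf z}(\Psi)=\frac1n\sum_j(-1)^{b_j+\mathbf a_j^\top\mathbf z}.$$

By Hoeffding's inequality, each of the following fails with probability at most $2e^{-n/32}$:

$$y\,\mu_{\mathbf z}(\Psi)\ge\tfrac12\ \text{ for an encoding of }y,\qquad|\mu_{\mathbf z}(\Psi)|\le\tfrac14\ \text{ for a uniform block}. \tag{7}$$

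Let $\alpha=\xi/10$, $h=\lceil n^{1-\alpha}\rceil$ and $u_j=\mathbf a_j^\top\mathbf z-\lfloor\|\mathbf z\|_1/2\rfloor$, with the inner product taken over the integers. Call $\Psi$ *typical* if $|u_j|\le h$ for all $j$. For every $\mathbf z$, a block of either kind is atypical with probability at most

$$\eta=2n\,e^{-2h^2/n}.$$

**Lemma 4.** *There are polynomials $p_{\mathbf z},q_{\mathbf z}$ in the bits of $\Psi$, of degree at most $4h+2$ and with coefficient $\ell_1$-norm $n^{O(h)}$, with the following properties. On typical blocks, $p_{\mathbf z}=\mu_{\mathbf z}$ and $q_{\mathbf z}=0$. On atypical blocks, $q_{\mathbf z}\ge1$.*

*Proof.* Let $\pi$ be the Lagrange interpolant of $(-1)^{u+\lfloor\|\mathbf z\|_1/2\rfloor}$ at the integers $|u|\le h$. Set

$$p_{\mathbf z}=\frac1n\sum_j(1-2b_j)\,\pi(u_j),\qquad q_{\mathbf z}=\sum_j\prod_{i=-h}^h(u_j-i)^2 .$$

The stated values and degrees are immediate. Each factor $u_j-i$ has coefficient norm at most $3n$, and the Lagrange denominators are nonzero integers. This gives the norm bound. ∎

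For $t\le n$, let $\boldsymbol\phi_t(\Psi)$ list the multilinear monomials of degree at most $t$ in the $n(n+1)$ bits of $\Psi$. Its dimension lies between $n^t$ and $n^{O(t)}$. Every polynomial of degree at most $t$ in these bits is a linear function of $\boldsymbol\phi_t(\Psi)$.

### 4.3 Proof of Theorem 3

The hidden type of a task can explain the label of one atypical block. We retire the task afterwards, but only once the current secret is no longer in use.

**The stream.** Let $E=\lfloor1/(4\eta)\rfloor$. The space $\mathbb R^d$ consists of one coordinate $\mathbf e_0$ and $E$ disjoint copies of the feature space of $\boldsymbol\phi_{4h+2}$. For large $n$,

$$d\ge En^h,\qquad\log d=O(n^{1-\alpha}\log n),\qquad\ln E\ge n^{1-2\alpha}.$$

Since $1-2\alpha>1-\xi$, we have $E/4\ge2^{(\log d)^{1-\xi}}$ for large $n$.

There are $E$ epochs, and initially all tasks are *live*. Epoch $i$ draws a fresh secret $\mathbf z_i$. For each live task in turn, it draws a uniform label $y$ and an encoding $\Psi$ of $y$ under $\mathbf z_i$. It presents the triplet

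$$\mathbf x=\mathbf e_0,\qquad\mathbf x^1=\boldsymbol\phi_{4h+2}(\Psi)/d\ \text{ (in copy $i$)},\qquad\mathbf x^2=\mathbf 0,$$

with label $y$. At the *end* of the epoch, every task whose block was atypical is retired, and its type is set to that block's label. Tasks that are never retired have type $+$. The stream does not depend on the learner.

**Realizability.** Call the stream *good* if all its blocks satisfy (7). Let $W=n^{O(h)}$ exceed every $|p_{\mathbf z}(\Psi)|$ by at least 1. Let $\mathbf v^\pm$ contain the coefficients of $p_{\mathbf z_i}\pm Wq_{\mathbf z_i}$ in copy $i$, for each $i$. Give the tasks of type $\pm$ the matrix

$$\mathbf M^\pm=\frac{(\mathbf e_0+\mathbf v^\pm)(\mathbf e_0+\mathbf v^\pm)^\top}{1+\|\mathbf v^\pm\|^2}.$$

For a task of type $\sigma$ in epoch $i$,

$$y\,[S^k(\mathbf x,\mathbf x^1)-S^k(\mathbf x,\mathbf x^2)]=\frac{y\,(p_{\mathbf z_i}+\sigma Wq_{\mathbf z_i})(\Psi)}{d\,(1+\|\mathbf v^\sigma\|^2)}.$$

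On a typical block of a good stream, the numerator is at least $1/2$ for both types. On an atypical block $\sigma=y$, so the numerator is at least 1. Finally, $\|\mathbf v^\pm\|\le En^{O(h)}=d^{O(1)}$. Every good stream therefore satisfies parts 1 and 2.

**Unpredictability.** Consider a distinguisher that picks $(i,k)\in[E]\times[K]$ uniformly. It runs the learner on the first $i-1$ epochs with secrets of its own, so it knows which tasks to retire. In epoch $i$ it builds the encodings from its challenge samples, and it stops before any further retirement. It accepts if task $k$ is live in epoch $i$ and the learner mislabels that task's triplet. Its running time is $d^{O(1)}=2^{O(n^{1-\alpha/2})}$.

If the samples are uniform, the label is independent of everything the learner has seen. The task is live with probability at least $1-E\eta\ge3/4$. So the distinguisher accepts with probability at least $3/8$.

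If they are LPN samples, the simulation is exact. The acceptance probability is then the learner's expected number of mistakes divided by $KE$. By the assumption, this expected number is at least $(3/8-o(1))KE$.

The stream fails to be good with probability at most $2KEe^{-n/32}=o(1)$. Hence some good stream causes at least $KE/4$ mistakes in expectation. ∎

### 4.4 Proof of Theorem 4

**The rounds.** Let $\ell=\lceil n^{\alpha/2}\rceil$, $N=2^\ell$ and $t=\lceil n^{2\alpha}\rceil$. Draw one secret $\mathbf z$ and put

$$G=(2p_{\mathbf z})^{2\ell}+q_{\mathbf z}.$$

This polynomial has degree at most $h'=2\ell(4h+2)$ and coefficient norm $n^{O(h')}$. Let $\mathbb R^d$ consist of $N$ copies of the feature space of $\boldsymbol\phi_{h'}$. For large $n$, we have $d\ge n^{h'}$ and $\log d=O(n^{1-\alpha/2}\log n)$.

Each round uses a new task index and a uniform position $i^*\in[N]$. Block $\Psi_{i^*}$ encodes $+1$, and the other $N-1$ blocks are uniform. Candidate $i$ is $\boldsymbol\phi_{h'}(\Psi_i)/d$, placed in copy $i$.

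A round has more than $t$ atypical blocks with probability at most $(N\eta)^t\le e^{-n}$. With probability $1-o(1)$, therefore, all $T$ rounds have at most $t$ atypical blocks and satisfy (7). On this event, $G(\Psi_{i^*})\ge1$, and $0\le G(\Psi_i)\le N^{-2}$ for every typical block with $i\ne i^*$.

**Realizability.** We use a cover-free family [Kautz and Singleton, 1964]. This is a family $J_1,\dots,J_r\subseteq[N]$ such that, for any index and any $t$ others, some set contains the first and none of the others. A random set of density $1/(t+1)$ meets a given requirement with probability at least $1/(e(t+1))$. By a union bound over $N^{t+1}$ requirements, it suffices to take

$$r=O(t^2\log N)\le n^{5\alpha}\le(\log d)^\xi.$$

For each set $J$ in the family, there is a vector $\mathbf w_J$ of norm at most 1 that gives candidate $i$ the score

$$\mathbb 1[i\in J]\,G(\Psi_i)+\frac i{2N},$$

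up to a common factor $d^{-O(1)}$. These vectors lie in a subspace of dimension $r$.

In each round, choose a set $J$ that contains $i^*$ and no other atypical index. Use a fixed unit anchor $\mathbf x$ and the matrix $\mathbf x\mathbf w_J^\top$. Before scaling, candidate $i^*$ scores at least 1. The others score at most $3/4$ and are ordered by their indices. For a suitable $\epsilon=d^{-O(1)}$, the only correct output is therefore $i^*$, which also serves as the counterexample. All feedback is determined by $i^*$ alone.

**Unpredictability.** A distinguisher can thus simulate the interaction, taking the blocks $\Psi_{i^*}$ from its challenge samples. It picks a uniform round and accepts if the learner outputs $i^*$ there after at most $N/8$ queries. Its running time is $d^{O(1)}=2^{O(n^{1-\alpha/4})}$.

With uniform samples, $i^*$ is independent of the candidates, the history and the learner's coins. Fix these, and consider the run in which all answers follow the index order, truncated after $N/8$ queries. It touches at most $N/4$ candidates and outputs at most one more. If $i^*$ is not among them, the actual run is the same and is not accepted. The acceptance probability is thus at most $1/4+1/N$.

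By the assumption, the acceptance probability with LPN samples is at most $1/4+o(1)$. On realizable sequences, Markov's inequality shows that the learner exceeds $N/8$ queries with probability at most $1/4$. It therefore errs in a uniform round with probability at least $1/2-o(1)$. Some realizable sequence then causes at least $T/3$ expected mistakes. ∎

## 5 Conclusion

Whether an efficient learner can dispense with a prescribed task relationship depends on how relative labels are collected. With active noise-free comparisons and counterexamples, an unknown representation of fixed rank costs only a bounded number of mistakes, on arbitrary data. With interleaved single triplets, and under subexponential LPN, even a split of the tasks into two groups cannot be learned at polylogarithmic cost per task.

Several questions remain open. The two protocols differ both in batching and in the available comparisons, and we have not shown that either difference suffices alone. Theorem 3 falls short of a $d^{\Omega(1)}$ cost per task. Theorem 4 does not determine the best exponent of $d$ at constant rank. Finally, our algorithm does not tolerate persistent label noise or false counterexamples.
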